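# Linear-Time Separation of All Facets on at Most Eight Indices of the Three-Index Assignment Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Qi separated three classes of facets of the three-index assignment polytope in $O(n^3)$ steps, which is linear in the number of variables. Say that an inequality has width at most $w$ if the coefficient of a triple depends only on its intersection with a fixed set of at most $w$ indices. The three classes have width at most six. For fixed $w\ge3$ and $n\ge w+3$, we separate a point of the linear relaxation from the family of *all* facets of width at most $w$ in $O(n^3+n^{\lfloor (w-1)/2\rfloor})$ steps. This is linear time for $w\le 8$. For fixed $h$, we also list all violated 0-1 odd-hole inequalities on $2h+1$ indices in $O(n^3+n^h)$ steps. The earlier bound for $h\geq 3$ was $O(n^{h+1})$, for detection in a subclass. The list can have $\Omega(n^h)$ members. A linear-time algorithm for width nine would detect 4-cliques in 3-uniform hypergraphs on $N$ vertices in $O(N^3)$ steps.

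**Keywords:** Three-index assignment, Facets, Separation, Local cuts, Odd holes

## 1. Introduction

Let $I,J,K$ be disjoint sets of size $n$, called the *sides*, and let $R=I\cup J\cup K$ be the set of *indices*. Let $S$ be the set of *triples*, that is, of subsets of $R$ with exactly one index on each side. An *assignment* is a partition of $R$ into triples. The linear relaxation of the axial three-index assignment problem has the feasible set

$$P=\Big\{x\in\mathbb R^S:\ x\ge0,\ \sum\{x_s:v\in s\}=1\ \text{ for all } v\in R\Big\}.\tag{1.1}$$

The convex hull $P_I$ of the incidence vectors of assignments is the three-index assignment polytope. To *separate* a family of inequalities is to find a member violated by a given $x\in P$, or to conclude that there is none.

Balas and Saltzman [4] derived facets of $P_I$ from cliques and odd holes. Balas and Qi [3] separated the two classes of clique facets and the 0-1 five-hole facets in $O(n^3)$ steps. For $h\ge3$ they gave an $O(n^{h+1})$ procedure for a subclass of the $(2h+1)$-hole facets, and noted that their approach would need order $n^6$ steps for the whole class with $h=4$. Gwan and Qi [12] separated the bull facets with right-hand side 2 in $O(n^3)$ steps. Further classes and algorithms are found in [9, 14, 15]. Dokka, Mourtos and Spieksma [8] proposed measuring time by the number $m$ of positive components of $x$, and obtained $O(m)$ algorithms for two classes of facets.

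Each of these algorithms is designed for inequalities of one known form. Here we restrict only the number of indices involved. An inequality $\alpha x\le\beta$ is *carried* by $Q\subseteq R$ if $\alpha_s$ depends only on $s\cap Q$. It has *width at most* $w$ if it is carried by a set of at most $w$ indices, and we say the same of a facet that it defines. The three classes separated in linear time in [3] have widths at most 3, 6 and 5.

Section 2 reduces the separation of the facets carried by one set $Q$ to a test whose size depends only on $|Q|$. Applying this test to every set of $w$ indices would take order $n^w$ steps. In Section 3 we show that $O(n^{\lfloor (w-1)/2\rfloor})$ sets suffice. For fixed $w\geq3$ and $n\ge w+3$, this separates all facets of width at most $w$ in $O(m+n^{\lfloor (w-1)/2\rfloor})$ steps. The bound is $O(n^3)$ for $w\le8$, and it can be lowered to $O(m)$ for $w\le5$.

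The facet returned in Section 3 need not lie in a prescribed subclass. For the 0-1 odd-hole facets, Section 4 gives more: for fixed $h$, all violated members on $2h+1$ indices are listed in $O(m+n^h)$ steps. Thus seven-holes take linear time and nine-holes take $O(n^4)$ steps. Section 5 shows that the term $n^h$ is necessary for listing, and reduces a hypergraph clique problem to separation at width nine.

Two ideas come from earlier work. That few weights at an index can exceed a threshold is the basis of [3, 4]. Mapping $x$ to a small space and separating it there from the whole convex hull is the local cut method of Applegate, Bixby, Chvátal and Cook [2]. What we add is a short list of such maps that provably misses no violation.

A *block* is a nonempty subset of a triple, and a *partition* always means a partition into blocks. We write $T+v$ for $T\cup\{v\}$ and $T-v$ for $T\setminus\{v\}$. The point $x$ is given as the list of its $m$ positive components, where $n\le m\le n^3$. Arithmetic operations, comparisons and array accesses count as single steps. The implied constants depend on $w$ or $h$ and grow rapidly; no claim of practical speed is made.

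## 2. Facets Carried by a Set of Indices

For $x\in P$ and $T\subseteq Q\subseteq R$, put

$$y(T)=\sum\{x_s:T\subseteq s\},\qquad z^Q_T=\sum\{x_s:s\cap Q=T\}.$$

Let $z^Q$ be the vector of the numbers $z^Q_T$, indexed by the blocks $T\subseteq Q$. Inclusion and exclusion gives

$$z^Q_T=\sum\{(-1)^{|U\setminus T|}\,y(U):T\subseteq U\subseteq Q\}.\tag{2.1}$$

By (1.1), the vector $z=z^Q$ satisfies

$$\sum\{z_T:v\in T\}=1\quad\text{for all }v\in Q.\tag{2.2}$$

Let $\Pi_Q$ be the convex hull of the incidence vectors $\chi^\pi$ of the partitions $\pi$ of $Q$. Call $Q$ *consistent* if $z^Q\in\Pi_Q$. Equivalently, there is a random partition of $Q$ in which each block $T$ occurs with probability $z^Q_T$. Every set of at most two indices is consistent.

**Theorem 2.1.** *Let $x\in P$ and $n\ge|Q|+3$. If $Q$ is consistent, then $x$ satisfies every valid inequality for $P_I$ carried by $Q$. Otherwise $z^Q$ violates a facet defining inequality $az\le\beta$ of $\Pi_Q$, and for every such inequality,*

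$$\sum\{a_{s\cap Q}\,x_s:s\cap Q\ne\emptyset\}\le\beta\tag{2.3}$$

*is violated by $x$ and defines a facet of $P_I$.*

The proof uses one lemma. The *trace* of a partition on $Q$ consists of the nonempty intersections of its members with $Q$.

**Lemma 2.2.** *Any family of at most $n$ disjoint blocks extends to an assignment in which they lie in distinct triples. If $n\ge|Q|$, the map $x\mapsto z^Q$ takes $P_I$ onto $\Pi_Q$. The affine hull of $\Pi_Q$ is given by (2.2).*

**Proof:** Add empty sets until the family has $n$ members. On each side, the unused indices are exactly as many as the members that miss that side, so they can be distributed one to each. This proves the first claim. It follows that the traces of assignments on $Q$ are exactly the partitions of $Q$, which is the second claim.

Equations (2.2) determine the singleton coordinates from the others. The partitions with at most one non-singleton block are affinely independent, and their number is one more than the number of non-singleton blocks. The third claim follows. ∎

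**Proof of Theorem 2.1:** The components of a point of $P$ sum to $n$. Hence, on $P$, the left side of an inequality carried by $Q$ is an affine function of $z^Q$. If $Q$ is consistent, then $x$ has the same image $z^Q$ as some point of $P_I$. This proves the first assertion.

If $Q$ is inconsistent, then $z^Q$ lies in the affine hull of $\Pi_Q$ but not in $\Pi_Q$. So it violates an inequality $az\le\beta$ defining a facet $\Phi$. Then (2.3) is violated by $x$ and defines a nonempty proper face of $P_I$. Call a partition of $Q$ *tight* if it lies on $\Phi$, and call an assignment tight if its trace is tight.

Every block $T\subseteq Q$ occurs in a tight partition. Otherwise $\Phi$ would be the face $z_T=0$, and $\beta-az$ would be a positive multiple of $z_T$ on the affine hull. This contradicts $z_T^Q\ge0$.

Let $\gamma x=\gamma_0$ be an equation satisfied by all tight assignments. Take distinct $u,u'\notin Q$ on the same side, a triple $s\ni u$, and a triple $t\ni u'$ disjoint from $Q\cup s$. Choose a tight partition containing $s\cap Q$, or any tight partition if $s\cap Q$ is empty. Put $s$ in place of $s\cap Q$, and add $t$. By Lemma 2.2, the result extends to a tight assignment containing $s$ and $t$. Exchanging $u$ and $u'$ preserves its trace, so

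$$\gamma_s-\gamma_{s-u+u'}=\gamma_{t-u'+u}-\gamma_t .$$

Since $n\ge|Q|+3$, a single $t$ serves for any two choices of $s$. The left side therefore depends only on $u$ and $u'$.

Fix a reference index outside $Q$ on each side. Replace the indices of $s\setminus Q$ by the reference indices, one at a time. This gives numbers $\psi(T)$ and $\lambda_u$ such that

$$\gamma_s=\psi(s\cap Q)+\sum\{\lambda_u:u\in s\setminus Q\}\quad\text{for all }s\in S.$$

By (1.1), $\gamma x-\gamma_0$ is then an affine function of $z^Q$ on $P$. This function vanishes on $\Phi$, so on $\Pi_Q$ it is a multiple of $az-\beta$. Hence the face defined by (2.3) has codimension one in $P_I$. ∎

Up to renaming, $\Pi_Q$ depends only on how many indices $Q$ has on each side. For fixed $w$, the facets of all $\Pi_Q$ with $|Q|\le w$ thus form a finite table, independent of $n$ and $x$. Once the numbers $y(T)$ are stored, (2.1) allows any such $Q$ to be tested in $O(1)$ steps.

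## 3. Facets of Bounded Width

Fix $w\ge3$, and put

$$h=\lfloor (w-1)/2\rfloor,\qquad\varepsilon=w^{-3}.$$

A set of at most $w$ indices contains at most $1/\varepsilon$ blocks. For a block $T$ and a set $W\subseteq R\setminus T$, let

$$f_T(W)=\sum\{x_s:T\subseteq s,\ s\cap W=\emptyset\}.$$

Violations may be arbitrarily small, so the threshold in Step 2 below is taken relative to the weight that remains after $W$ is deleted.

**Algorithm 3.1.** The input is a point $x\in P$.

*Step 1.* For each block $T$ with $y(T)>0$, store $y(T)$ and the list of the triples $s\supseteq T$ with $x_s>0$.

*Step 2.* For each such $T$ with $|T|\le2$, grow a tree whose nodes are sets of indices. The root is $\emptyset$. A node $W$ with $|W|<w$ has the child $W+v$ for every $v\notin T\cup W$ such that

$$f_T(W)-f_T(W+v)>\frac{\varepsilon}{2}\,f_T(W).\tag{3.1}$$

Store the union $\Gamma_T$ of all the nodes. For all other blocks $T$, the set $\Gamma_T$ is understood to be empty. Write $\Gamma(C)$ for the union of the $\Gamma_T$ over the blocks $T\subseteq C$.

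*Step 3.* Call $X\subseteq R$ a *seed* if $1\le|X|\le h$. Generate all sets of size at most $w$ that can be reached from a seed by zero or more moves $C\to C+v$ with $v\in\Gamma(C)\setminus C$. These sets are the *candidates*.

*Step 4.* Test each candidate for consistency. If one fails, return a violated inequality (2.3). If none fails, report that $x$ satisfies all valid inequalities of width at most $w$. ∎

**Theorem 3.2.** *Let $w\ge3$ be fixed and $n\ge w+3$. In $O(m+n^{\lfloor(w-1)/2\rfloor})$ steps, Algorithm 3.1 either returns a facet defining inequality of $P_I$ of width at most $w$ that is violated by the given $x\in P$, or correctly reports that $x$ satisfies every valid inequality of width at most $w$. If $w\le5$, it suffices to use the seeds $X$ with $y(X)>0$, and the algorithm then takes $O(m)$ steps.*

Four lemmas are needed. The first uses a bounded search tree argument to show that one small set $\Gamma_T$ serves for all sets $C$ at once.

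**Lemma 3.3.** *The size of each tree in Step 2 is bounded by a function of $w$. If $T\subseteq C$ is a block, $|C|<w$, $v\notin C$ and*

$$z^{C+v}_{T+v}>\varepsilon z^C_T,\tag{3.2}$$

*then $v\in\Gamma_T$.*

**Proof:** A triple containing $T$ has at most two further indices. So the left sides of (3.1), summed over $v$, total at most $2f_T(W)$. A node therefore has at most $4/\varepsilon$ children, and the depth is at most $w$.

Assume (3.2). Then $|T|\le2$ and $y(T)>0$. Write $f=f_T$ and $W=C\setminus T$, so that (3.2) reads $f(W)-f(W+v)>\varepsilon f(W)$. Let $W'$ be a largest node of the tree that is contained in $W$. No $u\in W\setminus W'$ gives a child of $W'$, and so

$$f(W')-f(W)\le\sum_{u\in W\setminus W'}\big(f(W')-f(W'+u)\big)\le\frac{w\varepsilon}{2}f(W')\le\frac12f(W').$$

A triple that avoids $W$ also avoids $W'$. Consequently

$$f(W')-f(W'+v)\ge f(W)-f(W+v)>\varepsilon f(W)\ge\frac\varepsilon2f(W').$$

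Thus $W'+v$ is a node. ∎

Let $|Q|\le w$. Call $C\subseteq Q$ *insulated* in $Q$ if (3.2) fails for every block $T\subseteq C$ and every $v\in Q\setminus C$. Call a pair $\{u,v\}$ *heavy* if $y(\{u,v\})>\varepsilon$. For a heavy pair, Lemma 3.3 with $C=T=\{u\}$ gives $v\in\Gamma_{\{u\}}$.

For $X\subseteq Q$, let $\langle X\rangle$ be the set reached from $X$ by making moves $C\to C+v$, with $v\in(\Gamma(C)\cap Q)\setminus C$, for as long as possible. The order of the moves is immaterial, since $\Gamma$ is monotone. By Lemma 3.3,

$$\langle X\rangle\text{ is insulated in }Q\text{ and contains each heavy pair of }Q\text{ that it meets.}\tag{3.3}$$

If $\langle X\rangle=Q$ for some seed $X$, then $Q$ is a candidate.

**Lemma 3.4.** *Let $|Q|\le w$, let $C\subseteq Q$ be consistent and insulated in $Q$, and put $C'=Q\setminus C$. Then $Q$ is consistent in each of the following cases:*

*(a) $C'$ contains no heavy pair;*

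*(b) $C'$ is consistent and insulated in $Q$.*

**Proof:** Let $\mu$ be a probability distribution on the partitions of $C$ under which each block $T$ occurs with probability $z^C_T$. In case (a), consider the blocks $E\subseteq Q$ that meet $C'$ and have $|E|\ge2$. In case (b), consider those that meet both $C$ and $C'$. In either case let $\mathcal E$ consist of the blocks considered that have $z^Q_E>0$.

Let $E\in\mathcal E$ and $T=E\cap C$. If $T\ne\emptyset$, then for any $v\in E\cap C'$,

$$z^Q_E\le z^{C+v}_{T+v}\le\varepsilon z^C_T .$$

Let $\mu_E$ then be $\mu$ conditioned on the occurrence of $T$. If $T=\emptyset$, we are in case (a), and $E$ contains a pair that is not heavy. Then $z_E^Q\le\varepsilon$, and we put $\mu_E=\mu$. In both situations $z^Q_E\mu_E\le\varepsilon\mu$ pointwise. Since $|\mathcal E|\le1/\varepsilon$, there is a probability distribution $\mu_0$ with

$$\mu=p_0\mu_0+\sum_{E\in\mathcal E}z^Q_E\,\mu_E,\qquad p_0=1-\sum_{E\in\mathcal E}z^Q_E\ge0.\tag{3.4}$$

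In case (a), build a random partition of $Q$ as follows. With probability $z^Q_E$, draw a partition from $\mu_E$ and enlarge its block $E\cap C$ to $E$; if $E\cap C$ is empty, add $E$ as a new block. With probability $p_0$, draw from $\mu_0$. Finally, make each uncovered index of $C'$ a singleton.

In case (b), a distribution $\mu'$ for $C'$ has a decomposition (3.4) with the same coefficients. With probability $z_E^Q$, draw from $\mu_E$ and $\mu'_E$, take the union, and merge $E\cap C$ with $E\cap C'$. With probability $p_0$, take the union of draws from $\mu_0$ and $\mu'_0$.

In both cases each block $E$ of the kind considered occurs with probability $z^Q_E$. By (3.4), the trace on $C$ has distribution $\mu$. Hence a block $T\subseteq C$ occurs with probability

$$z^C_T-\sum\{z^Q_E:E\in\mathcal E,\ E\cap C=T\}=z^Q_T.$$

In case (b) the same computation applies to the blocks inside $C'$. In case (a) only the singletons of $C'$ remain, and their probabilities are correct by (2.2). ∎

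The next lemma is used only for the $O(m)$ bound. It is an instance of Chvátal's gluing along a clique [7].

**Lemma 3.5.** *Let $Q$ be the disjoint union of $A$, $B$ and $\{v\}$, and suppose that no triple $s$ with $x_s>0$ meets both $A$ and $B$. If $A+v$ and $B+v$ are consistent, then so is $Q$.*

**Proof:** Take random partitions that show $A+v$ and $B+v$ to be consistent. In the first, the probability that $v$ is not a singleton equals the weight of the triples that contain $v$ and meet $A$. The analogous statement holds for $B$. These two probabilities sum to at most 1, so the partitions can be drawn jointly in such a way that $v$ is always a singleton in at least one of them.

Delete one such singleton and take the union. A block $T\subseteq A+v$ that meets $A$ occurs with probability $z^{A+v}_T=z^Q_T$, and likewise for $B$. A block that meets both $A$ and $B$ never occurs and has $z^Q_T=0$. The singleton $\{v\}$ is settled by (2.2). ∎

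**Lemma 3.6.** *Every inclusion-minimal inconsistent set $Q$ with $|Q|\le w$ is a candidate. If $w\le5$, it is reached from a seed $X$ with $y(X)>0$.*

**Proof:** We have $|Q|\ge3$. Let $A_1,\dots,A_p$ be a maximal family of disjoint heavy pairs in $Q$. Let $X$ consist of one arbitrary index from each pair. By (3.3), $\langle X\rangle$ is insulated and contains every $A_i$. By maximality, $Q\setminus\langle X\rangle$ contains no heavy pair. If $\langle X\rangle$ were a proper subset of $Q$, it would be consistent, and Lemma 3.4(a) would make $Q$ consistent. So $\langle X\rangle=Q$, and in particular $p\ge1$.

If $2p<|Q|$, then $p\le h$, and $X$ is a seed.

Otherwise $|Q|=2p$ and $1\le p-1\le h$. Both $A_1$ and $Q\setminus A_1$ are consistent, so by Lemma 3.4(b) one of them is not insulated. In either event, Lemma 3.3 and the monotonicity of $\Gamma$ give a pair $A_j$ and an index $v\in A_j$ with $v\in\Gamma(Q\setminus A_j)$. Now $\langle X\setminus A_j\rangle$ contains $Q\setminus A_j$, hence $v$, and hence all of $A_j$. Thus $Q$ is reached from the seed $X\setminus A_j$.

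For $w\le5$, the seed just found is a singleton unless $p=2$ and $|Q|=5$. In that case Lemma 3.5 shows that some triple of positive weight meets both $A_1$ and $A_2$. We may then choose $X$ inside that triple. ∎

**Proof of Theorem 3.2:** We begin with correctness. By Theorem 2.1, any inequality returned is violated, defines a facet, and has width at most $w$. Conversely, suppose that $x$ violates a valid inequality carried by a set of at most $w$ indices. That set is inconsistent by Theorem 2.1. It contains a minimal inconsistent set, which is a candidate by Lemma 3.6. So Step 4 returns an inequality.

We turn to the running time. Each triple contains seven blocks, so Step 1 takes $O(m)$ steps, and its lists have total length $7m$. The data are kept in arrays indexed by blocks. Only $O(m)$ cells are written, and the standard device of [1, Exercise 2.12] avoids initializing the others. (For an $O(n^3)$ bound one can simply initialize them.)

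In Step 2, the children of a node are found by a constant number of passes through the list of $T$. The left sides of (3.1) are accumulated in an array indexed by $R$, and the cells used are cleared afterwards. Each tree has $O(1)$ nodes, so Step 2 takes $O(m)$ steps.

Since $|\Gamma(C)|=O(1)$ for $|C|\le w$, each seed yields $O(1)$ candidates in $O(1)$ steps. Each candidate is tested in $O(1)$ steps. There are $O(n^h)$ seeds, which gives the first bound. Only $O(m)$ seeds have $y(X)>0$, and these can be read off the input. This gives the second bound. ∎

For $w=8$ we have $h=3$, and so:

**Theorem 3.7.** *For $n\ge11$ and $x\in P$, the family of all facets of $P_I$ of width at most eight can be separated in $O(n^3)$ steps.* ∎

If a fixed tolerance is allowed, linear time is possible at every fixed width.

**Theorem 3.8.** *Fix $w\ge3$ and $\delta>0$, and let $n\ge w+3$ and $x\in P$. In $O(m)$ steps one can either find a violated facet of width at most $w$, or conclude that $\alpha x\le\beta+\delta$ for every valid inequality $\alpha x\le\beta$ of width at most $w$ with all $|\alpha_s|\le1$.*

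**Proof:** Put $\kappa=\delta/(8w^3)$, and join $u,v\in R$ by an edge if $y(\{u,v\})>\kappa$. This graph has maximum degree at most $2/\kappa$. It therefore has $O(n)$ connected sets of size at most $w$, and all of them can be generated and tested in $O(m)$ steps. An inconsistent one gives a violated facet.

Suppose that all are consistent, and let $\alpha x\le\beta$ as in the statement be carried by $Q$, with $|Q|\le w$. Take a random partition of each component of the subgraph induced by $Q$, with the correct block probabilities, and form their union. By Lemma 2.2 this gives a point $x'\in P_I$. Its sums $y'(T)$ equal $y(T)$ for the blocks inside a component. Every other block $T\subseteq Q$ has $y'(T)=0$ and $y(T)\le\kappa$.

By (2.1), on $P$ the function $\alpha x$ is a constant plus a linear combination of the $y(T)$ over the blocks $T\subseteq Q$. Each coefficient is a signed sum of at most eight entries of $\alpha$. Hence $\alpha x\le\alpha x'+8w^3\kappa\le\beta+\delta$. ∎

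## 4. Facets Associated with Odd Holes

For $Q\subseteq R$ with $|Q|=2h+1$, the *odd-hole inequality of order $h$* is

$$x(S(Q))\le h,\qquad\text{where } S(Q)=\{s\in S:|s\cap Q|\ge2\}.\tag{4.1}$$

Here $x(S(Q))$ denotes the sum of the $x_s$ over $S(Q)$. If $n\ge3$, $h\le n-1$, and $Q$ has between $1$ and $h$ indices on each side, then (4.1) defines a facet of $P_I$ [4, Theorem 6.1].

The condition on the sides holds whenever some $x\in P$ violates (4.1). Indeed, for any side $L$, every triple of $S(Q)$ meets $Q\setminus L$, so $x(S(Q))\le2h+1-|Q\cap L|$. A violation therefore forces at most $h$ indices on each side, and hence at least one.

**Algorithm 4.1.** Run Steps 1–3 of Algorithm 3.1 with $w=2h+1$. Return the candidates of size $2h+1$ for which (4.1) is violated. ∎

**Theorem 4.2.** *For fixed $h\ge1$, Algorithm 4.1 lists all odd-hole inequalities of order $h$ violated by a given $x\in P$ in $O(m+n^h)$ steps. If $x$ satisfies the inequalities of order $1$, the violated ones of order $2$ can be listed in $O(m)$ steps.*

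A violated set need not be a minimal inconsistent set, so Lemma 3.6 does not apply. We use instead the parity form of (4.1), familiar from $\{0,\frac12\}$-cuts [5]. For $C\subseteq R$, let

$$\omega(C)=\sum\{x_s:|s\cap C|\text{ is odd}\}.$$

Adding the equations (1.1) over $Q$ gives $2h+1=2x(S(Q))+\omega(Q)$. So (4.1) is violated exactly when $\omega(Q)<1$.

**Lemma 4.3.** *Let $|Q|=w=2h+1$ and $\omega(Q)<1$. Let $X$ consist of one index from each member of a maximal family of disjoint heavy pairs in $Q$. Then $\langle X\rangle=Q$.*

**Proof:** Put $C=\langle X\rangle$. By (3.3) and maximality, an index $v\in Q\setminus C$ lies in no heavy pair of $Q$. Therefore $z^Q_{\{v\}}\ge1-2h\varepsilon\ge\frac12$. Two such indices would give $\omega(Q)\ge1$.

Suppose that there is exactly one, so that $Q=C+v$. Adding $v$ to $C$ changes the parity of exactly those triples that contain $v$. These have total weight 1, and each has at most two indices in $C$. As $C$ is insulated,

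$$\omega(Q)=\omega(C)+1-2\sum_{u\in C}z^{Q}_{\{u,v\}}\ \ge\ \omega(C)+1-2\varepsilon\sum_{u\in C}z^C_{\{u\}}\ \ge\ 1+(1-2\varepsilon)\,\omega(C)\ \ge\ 1 .$$

This is again a contradiction. ∎

**Proof of Theorem 4.2:** The set $X$ of Lemma 4.3 is nonempty and has at most $h$ elements. So every violated $Q$ is a candidate. There are $O(n^h)$ candidates, each is checked in $O(1)$ steps, and repetitions are removed by radix sorting. This proves the first assertion.

Now let $h=2$, and let $x$ satisfy the inequalities of order 1. Suppose that a violated $Q$ consists of two disjoint heavy pairs $A,B$ and an index $v$. If no triple of positive weight met both $A$ and $B$, we would have

$$x(S(Q))=x(S(A+v))+x(S(B+v))\le2 .$$

So $X$ can be chosen with $y(X)>0$. For any other violated $Q$, the set $X$ is a singleton. The $O(m)$ seeds with $y(X)>0$ therefore suffice. ∎

## 5. Facets of Width Nine and More

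Let $h\ge2$, and let $H$ be an $h$-partite graph on $N$ vertices with nonempty parts $V_1,\dots,V_h$. Suppose that some 3-sets of vertices are declared *forbidden*, each having its members in three different parts $V_r$ with $r\le4$. An $h$-clique of $H$ is *good* if it contains no forbidden set.

**Theorem 5.1.** *Let $n=2N+1+(2h+2)^3$. In $O(n^3)$ steps one can construct a point $x\in P$, with rational components of $O(\log n)$ bits, that has the following properties.*

*(a) The good cliques $Z$ correspond to distinct sets $Q_Z$ of $2h+1$ indices, for each of which $x$ violates (4.1).*

*(b) Every set of at most $2h+2$ indices that contains none of these sets is consistent.*

We first describe the construction. Take an index $o\in K$, and for each vertex $p$ take a pair $A_p=\{p',p''\}$ of new indices. For $p\in V_1$, let $(p',p'')\in I\times J$. For $p\in V_r$ with $r\ge2$, let $(p',p'')$ lie in $I\times K$, $J\times K$ or $J\times I$, according as $r\equiv2$, $0$ or $1\pmod 3$. Call $\{o\}$ and the pairs $A_p$ the *cells*, and let $D$ be their union. The three cells of a forbidden set can always be met by one triple.

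A *selection* is a set $Z$ of $h$ vertices with $|Z\cap V_1|=1$. Every $h$-clique is a selection. For a selection $Z$, put $Q_Z=\{o\}\cup\bigcup_{p\in Z}A_p$. This set has at most $h$ indices on each side.

We prescribe $y$ on the blocks of $D$, with $y=1$ on singletons, and recover $x$ afterwards. For $Q\subseteq D$ with $|Q|=2r+1$, the slack $r-x(S(Q))$ is expressed through $y$ by

$$\sigma_Q=r-\sum\{y(T):T\subseteq Q,\ |T|=2\}+2\sum\{y(T):T\subseteq Q,\ |T|=3\}.$$

Put $b=1/(8N^2)$ and $\lambda=b/(hN)$. Let $c_p=(h-1)^2$ for $p\in V_1$, and $c_p=1$ for the other vertices. The *initial values* are

$$y(A_p)=1-b-c_p\lambda,\qquad y(\{o,p'\})=b\qquad\text{for all }p,$$

$$y(\{p'',q''\})=h\lambda\qquad\text{for }p\in V_1,\ q\notin V_1,$$

and zero on all other non-singleton blocks.

**Lemma 5.2.** *For the initial values, the pairs containing any one index have total weight at most $1-\lambda$. If $Q\subseteq D$ and $|Q|=2r+1$ with $1\le r\le h$, then $\sigma_Q=0$ when $Q=Q_Z$ for a selection $Z$, and $\sigma_Q\ge\lambda$ otherwise.*

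**Proof:** The total at $o$ is $Nb\le\frac18$. At $p'$ it is $1-c_p\lambda$. At $p''$ it is at most $1-b-c_p\lambda+Nh\lambda=1-c_p\lambda$.

Let $Z=\{p:A_p\subseteq Q\}$. If $|Z|<r$, then $\sigma_Q\ge1-\binom{2h+1}{2}b\ge\frac58$, because $N\ge h$. So assume that $|Z|=r$, and let $u$ be the remaining index of $Q$. If $u\ne o$, then

$$\sigma_Q\ge r(b+\lambda)-\tbinom{r+1}{2}h\lambda\ge r(b+\lambda-h^2\lambda)\ge\lambda .$$

If $u=o$, put $a=|Z\cap V_1|$. Then

$$\sigma_Q/\lambda=(h-1)^2a+(r-a)-ha(r-a)=h(a-1)^2+(h-r)(ha-1).$$

For $a=0$ this equals $r$. For $a\ge1$ it is a nonnegative integer, which vanishes exactly when $a=1$ and $r=h$. ∎

Now put $M=6N^3$, $\eta=\lambda/(10MN^3)$ and $\theta=\eta N^3$. Note that $\theta=\lambda/(60N^3)$, so $h\theta\le\lambda/2$. Change the initial values in three ways.

1. For every two cells, add a total of $\eta M$, divided equally among the two-element blocks that meet both cells. There are one, two or three such blocks. If the cells are $A_p$ and $A_q$ with $pq$ an edge of $H$, add $\eta(M+1)$ instead.
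2. For every $p\in V_1$, subtract $\eta\big(M\binom{h+1}{2}+\binom h2-1\big)$ from $y(A_p)$.
3. For every forbidden set, choose one triple $t$ that meets its three cells, and put $y(t)=\eta/2$.

**Lemma 5.3.** *The changed values are the sums $y(T)$ of a point $x\in P$ that is invariant under permutations of the indices outside $D$ on each side. This point has the following properties.*

*(i) The triples inside $D$ have total weight at most $\theta$, and $z^D_T\ge\theta$ for every block $T\subseteq D$ with $|T|\le2$.*

*(ii) For a selection $Z$, we have $\sigma_{Q_Z}<0$ if and only if $Z$ is a good clique.*

*(iii) Every other $Q\subseteq D$ of odd size between $3$ and $2h+1$ has $\sigma_Q\ge\lambda/2$.*

**Proof:** The absolute values of all the changes, with those on triples counted twice, sum to at most

$$\eta\,(2MN^2+2MN^3+N^3)\le5MN^3\eta=\lambda/2 .$$

With Lemma 5.2 this gives (iii). If a selection $Z$ contains $e$ edges and $g$ forbidden sets, then

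$$\sigma_{Q_Z}=\eta\Big(\tbinom h2-1-e+g\Big),$$

which gives (ii).

For each block $T\subseteq D$, define $\xi_T$ by the right side of (2.1) with $Q=D$. The triples have $\xi_t=y(t)\geq0$, with total at most $\theta$. Every two-element block has $y(T)\ge\eta M/3=2\theta$, and so $\xi_T\ge\theta$. Every singleton has $\xi_T\ge\lambda/2\ge\theta$, by Lemma 5.2 and the bound on the changes.

Inversion gives $y(T)=\sum_{U\supseteq T}\xi_U$. In particular, the $\xi_U$ sum to 1 at each index of $D$, so their overall sum is at most $|D|$. Put $\xi_\emptyset=n-\sum_{T\neq\emptyset}\xi_T\ge0$. Define $x$ by dividing each $\xi_T$, including $\xi_\emptyset$, equally among the triples $s$ with $s\cap D=T$.

The components of $x$ sum to $n$, and (1.1) holds at the indices of $D$. By symmetry it then holds at the remaining indices of each side. Finally $z^D_T=\xi_T$, so $x$ has the prescribed sums $y(T)$, and (i) holds. ∎

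We also need Edmonds' theorem [10]. It states that a nonnegative vector on the edges of a graph is a convex combination of matchings if and only if its sum at each vertex is at most 1 and its sum inside each set of $2r+1$ vertices is at most $r$, for all $r\geq1$.

**Proof of Theorem 5.1:** The bounds on time and bit length follow from the formulas above, and (a) is Lemma 5.3(ii). Let $Q$ be as in (b).

Suppose first that $Q\subseteq D$. Since $|Q|\le2h+2$, it contains $Q_Z$ for at most one selection $Z$, and then $\sigma_{Q_Z}\ge0$. For each triple $t\subseteq Q$, choose a partition $\pi_t$ of $Q$ whose only three-element block is $t$.

If $Q$ contains $Q_Z$, we also require that $h$ blocks of $\pi_t$ have at least two indices in $Q_Z$. This can be arranged. If $t\subseteq Q_Z$, then $Q_Z\setminus t$ has $2h-2$ indices, at most $h-1$ on each side. Otherwise $|t\cap Q_Z|=2$, and the same holds after one index is dropped from a largest side of $Q_Z\setminus t$. Such a set splits into $h-1$ two-element blocks: list it side by side, and pair positions $i$ and $i+h-1$. These blocks, the triple $t$ and singletons form $\pi_t$.

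Let $\rho=\sum_{t\subseteq Q}x_t\le\theta$, and define $z'$ by

$$z^Q=\sum_{t\subseteq Q}x_t\,\chi^{\pi_t}+(1-\rho)z'.\tag{5.1}$$

Then $z'$ satisfies (2.2) and vanishes on triples. It is nonnegative, since $z^Q_T\ge z^D_T\ge\theta$ for $|T|\le2$.

For $U\subseteq Q$ with $|U|=2r+1\ge3$, consider the affine function

$$\sigma_U(z)=r-\sum\{z_T:|T\cap U|\ge2\}.$$

Its value at $z^Q$ is $\sigma_U$. If $U=Q_Z$, it vanishes at every $\chi^{\pi_t}$, so $\sigma_U(z')\ge0$ by (5.1). For any other $U$ it is at most $h$ at each $\chi^{\pi_t}$, so

$$(1-\rho)\,\sigma_U(z')\ge\lambda/2-h\theta\ge0.$$

By Edmonds' theorem, the two-element coordinates of $z'$ form a convex combination of matchings. Completing these matchings by singletons shows that $z'\in\Pi_Q$. By (5.1), $Q$ is consistent.

For general $Q$, put $C=Q\cap D$, which we have just shown to be consistent. Take $w=2h+2$ and $\varepsilon=w^{-3}$. Each side has at least $1/\varepsilon$ indices outside $D$, and $x$ is symmetric in them. Therefore $z^{C+v}_{T+v}\le\varepsilon z^C_T$ for every block $T\subseteq C$ and every $v\notin D$. For the same reason, no pair outside $D$ is heavy. Lemma 3.4(a) now shows that $Q$ is consistent. ∎

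**Corollary 5.4.**

*(i) For fixed $h\ge2$ and arbitrarily large $n$, some $x\in P$ satisfies all valid inequalities of width at most $2h$ and violates $\Omega(n^h)$ odd-hole inequalities of order $h$.*

*(ii) Suppose that the facets of width at most $w$ can be separated in $O(n^c)$ steps, for some fixed $w\ge9$ and $c\ge3$. Then one can decide in $O(N^c)$ steps whether a 3-uniform hypergraph on $N$ vertices has four vertices all of whose 3-subsets are edges. The same conclusion follows if the odd-hole inequalities of some fixed order $h\ge4$ can be separated in $O(n^c)$ steps.*

*(iii) When $h$ is part of the input, it is NP-complete to decide whether a rational $x\in P$ violates an odd-hole inequality of order $h$.*

**Proof:** We apply Theorems 5.1 and 2.1 in each case.

For (i), take a complete $h$-partite graph with equal parts and no forbidden sets.

For (ii), let $h=\lfloor(w-1)/2\rfloor$, or let $h$ be the given order. Take a complete $h$-partite graph whose first four parts are copies of the vertex set of the hypergraph and whose other parts are single vertices. Forbid a 3-set from three of the first four parts unless it represents an edge. If the hypergraph has a 4-clique, then $x$ violates an odd-hole facet of order $h$. If not, $x$ satisfies every valid inequality of width at most $2h+2$.

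For (iii), the set $Q$ is a certificate. Given a graph $G$, take $h$ copies of its vertex set as the parts, join copies of adjacent vertices that lie in different parts, and forbid nothing. A good clique exists exactly when $G$ has an $h$-clique, and the construction takes polynomial time. ∎

By (i), the term $n^h$ in Theorem 4.2 is optimal for listing. We do not claim that the exponent is optimal for finding a single violated inequality when $h\ge4$. The hypergraph problem in (ii) was conjectured to need $N^{4-o(1)}$ steps [13], but it has recently been solved in truly subquartic time [6, 11]. We know of no $O(N^3)$ algorithm for it, and any extension of Theorem 3.7 to width nine would provide one.

## References

[1] A. V. Aho, J. E. Hopcroft and J. D. Ullman, *The Design and Analysis of Computer Algorithms*, Addison-Wesley, 1974.

[2] D. Applegate, R. Bixby, V. Chvátal and W. Cook, "TSP cuts which do not conform to the template paradigm", in: *Computational Combinatorial Optimization*, Lecture Notes in Comput. Sci. 2241 (2001) 261-303.

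[3] E. Balas and L. Qi, "Linear-time separation algorithms for the three-index assignment polytope", Management Science Research Report 562, Carnegie Mellon University, 1990; *Discrete Applied Math.* 43 (1993) 1-12. Our comparisons refer to the report.

[4] E. Balas and M. J. Saltzman, "Facets of the three-index assignment polytope", *Discrete Applied Math.* 23 (1989) 201-229.

[5] A. Caprara and M. Fischetti, "$\{0,\frac12\}$-Chvátal-Gomory cuts", *Math. Programming* 74 (1996) 221-235.

[6] T. M. Chan, R. Itakura, Z. Ma and Y. Yu, "The 3-uniform hyperclique hypothesis is false", arXiv:2611.06813 (2026).

[7] V. Chvátal, "On certain polytopes associated with graphs", *J. Combin. Theory Ser. B* 18 (1975) 138-154.

[8] T. Dokka, I. Mourtos and F. C. R. Spieksma, "Fast separation for the three-index assignment problem", *Math. Program. Comput.* 9 (2017) 39-59.

[9] T. Dokka and F. C. R. Spieksma, "Facets of the axial three-index assignment polytope", *Discrete Applied Math.* 201 (2016) 86-104.

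[10] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices", *J. Res. Nat. Bur. Standards* 69B (1965) 125-130.

[11] N. Fischer, "The hyperclique hypothesis is false", arXiv:2611.03880 (2026).

[12] G. Gwan and L. Qi, "On facets of the three-index assignment polytope", *Australas. J. Combin.* 6 (1992) 67-87.

[13] A. Lincoln, V. Vassilevska Williams and R. Williams, "Tight hardness for shortest cycles and paths in sparse graphs", in: *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms* (2018) 1236-1252.

[14] L. Qi, E. Balas and G. Gwan, "A new facet class and a polyhedral method for the three-index assignment problem", in: *Advances in Optimization and Approximation*, Kluwer, 1994.

[15] L. Qi and D. Sun, "Polyhedral methods for solving three index assignment problems", in: *Nonlinear Assignment Problems*, Kluwer, 2000.
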